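# Lossy Replays Break $\sqrt K$ Regret in Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online learning against adversarial opponents in Partially Observable Markov Games (POMGs) when the replay of each episode is slightly incomplete. With complete replays, Liu, Szepesvári and Jin (2022) obtained regret $\mathrm{poly}\cdot\sqrt K$ in every weakly revealing POMG. We show that this guarantee tolerates almost no loss. Withholding one bit of each replay makes learning exponentially hard, even with a constant revealing parameter. If each frame is lost independently with probability $p\le1/2$, the cost is a factor $e^{\Theta(pH)}$, where $H$ is the horizon.

We then fix the $\ell_1$ revealing constant $\gamma$. For every $p>0$ and $\gamma<1$, regret $\mathrm{poly}\cdot\sqrt K$ is impossible. Up to factors polynomial in the size of the game, the number of episodes needed to reach average regret $\epsilon$ is
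$$\epsilon^{-2-\tilde\Theta(\lambda)},\qquad \lambda=\frac{\ln(1-p)}{\ln(1-\gamma^2)}.$$
The lower bounds hold even when both players receive the same observations and the opponent follows one fixed policy known to the learner.

## 1 Introduction

This paper studies a learner who repeatedly plays an unknown POMG against an arbitrary opponent and tries to earn its maximin value. Liu, Szepesvári and Jin (2022) proved two contrasting results for weakly revealing games. If the learner never sees the opponent's observations and actions, her regret can be exponential in the horizon. If she watches a replay after each episode, optimistic maximum likelihood estimation achieves regret $\mathrm{poly}\cdot\sqrt K$ over $K$ episodes.

Their positive result uses the entire replay. Actual records have gaps: logs drop packets, cameras are occluded, and folded cards stay face down. One might expect rare gaps to be harmless, since each transition involves only two consecutive steps and every step is still recorded in most episodes. In fully observable games, $\sqrt K$ regret is even possible without ever seeing the opponent's actions (Liu, Luo, Ratliff and Zhang, 2026). This suggests the following question:

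> **How much of the replay can be lost before efficient learning fails?**

We first show that the weakly revealing condition offers essentially no protection. There are games with a constant revealing parameter in which one missing bit per episode forces regret $\Omega(\min\{K,2^{H/2}\})$. If each frame is lost with probability $p$, the same games need $e^{\Omega(pH)}$ episodes. For $p\le 1/2$, discarding every incomplete replay is therefore optimal up to the constant in the exponent.

We then consider games whose emissions shrink $\ell_1$ norms by at most a fixed factor $\gamma$. These games are learnable in polynomially many episodes under independent losses, but the polynomial is worse. Let $\rho^\star(p,\gamma)$ be the best exponent such that $\mathrm{poly}\cdot\epsilon^{-\rho^\star}$ episodes give average regret $\epsilon$. We prove that, for all $p,\gamma\in(0,1)$,
$$2+\frac{c\,\lambda}{\ln(e+1/\lambda)}\;\le\;\rho^\star(p,\gamma)\;\le\;2+4\lambda,\qquad \lambda=\frac{\ln(1-p)}{\ln(1-\gamma^2)},$$
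where $c>0$ is an absolute constant. In particular, $\mathrm{poly}\cdot\sqrt K$ regret already fails when both players see the true state 99% of the time and 99% of the frames arrive. For small $\gamma$, the tolerable loss rate is of order $\gamma^2$.

### 1.1 Technical novelty

The hard instance of Liu, Szepesvári and Jin (2022) hides its parameter in what the opponent observes. Seeing each step occasionally is enough to recover that parameter. Our setting needs different ideas.

- **Hiding a bit in a revealing game.** We build *relays*, which carry a hidden bit through many revealing steps. The opponent cancels each public signal and then scrambles the state with a private coin. She keeps some knowledge of the bit, while a viewer who misses a coin keeps little or none.
- **Turning the bit into regret.** A lock swaps the relayed bit at random with a second bit whenever the learner errs. A viewer to whom both bits look uniform cannot detect a swap, even when shown the state.
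- **Reaching the scale $\gamma^2$.** The simplest relay loses a fraction $\gamma$ of the opponent's knowledge per step. We give relays on a cycle that lose only about $\gamma^2$. Our upper bound shows that this order is optimal.

### 1.2 Related works

**POMGs with adversarial opponents.** The closest work is Liu, Szepesvári and Jin (2022, Section 5), which treats absent replays and complete replays. Qiu et al. (2023) give posterior sampling algorithms that also learn from joint trajectories. Arora (2026) obtains $\sqrt K$ policy regret under a different revealing condition and structural assumptions on the opponent. We know of no earlier bounds for partially delivered replays.

**Markov games with hidden actions.** With observed states and unobserved opponent actions, Tian et al. (2021) obtained regret $\tilde O(K^{2/3})$. Liu, Luo, Ratliff and Zhang (2026) improved this to $\tilde O(\sqrt K)$ against arbitrary sequences of Markov policies.

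**Revealing POMDPs.** Our upper bound follows the optimism and operator-decomposition method of Liu, Chung, Szepesvári and Jin (2022), with a volume argument in place of their eluder argument. Chen et al. (2023) prove lower bounds with complete data, including $\Omega(K^{2/3})$ regret for multi-step revealing models. The $\ell_1$ condition is due to Even-Dar et al. (2007). Golowich et al. (2022) showed that it makes short windows sufficient, with lengths of order $\gamma^{-4}\log(1/\epsilon)$ or $\gamma^{-2}\log^2(1/\epsilon)$. We use their idea but need length $\gamma^{-2}\log(1/\epsilon)$, which we prove in Lemma 11.

**Estimation from logged or erased data.** Hu and Wager (2021) find a similar tradeoff between window length and variance in off-policy evaluation, governed by mixing and overlap. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation under history-dependent logging. In lossy population recovery the exponent also depends on the erasure rate, but it stays at $2$ until $p=1/2$ (Polyanskiy et al., 2017).

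**Ingredients of the construction.** Combination locks are standard in reinforcement learning lower bounds (e.g., Krishnamurthy et al., 2016). The coins act as a one-time pad. Using feedback to restore a uniform posterior is the idea behind posterior matching (Shayevitz and Feder, 2011).

## 2 Preliminary

We consider episodic POMGs with a learner (player 1) and an opponent (player 2). The horizon is $H$, and there are $S$ states, $A$ joint actions and $O$ joint observations. A model $\theta=(\mu_1,\mathbb O,\mathbb T)$ generates an episode as follows. The initial state is $s_1\sim\mu_1$. At step $h$, a joint observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn and each player sees her own component. The players choose a joint action $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

The learner's reward at each step is a known function of her observation, with values in $[0,1]$. A policy may be randomized and may depend on the player's own history. We write $V^\pi(\theta)$ for the learner's expected total reward under $\pi=\pi_1\times\pi_2$, and $\mathbb P^\pi_\theta$ for the law of the trajectory. The true model is $\theta^\star$.

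**Lossy replays.** The $h$-th *frame* of an episode is $(o_h,a_h)$. After each episode, a set of lost steps, called the *loss pattern*, is drawn from a fixed distribution independently of everything else. The learner receives all other frames together with their indices. She always remembers her own observations and actions. Replays are *$p$-lossy* if each frame is lost independently with probability $p$.

### 2.1 Learning objectives

In episode $k$ the players choose $\pi^k=\pi_1^k\times\pi_2^k$, possibly based on earlier episodes. The learner's regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{\pi_1}\min_{\pi_2}V^{\pi_1\times\pi_2}(\theta^\star)-V^{\pi^k}(\theta^\star)\Big).$$

## 3 Revealing Conditions

We view $\mathbb O_h$ as an $O\times S$ matrix and use two conditions on it.

**Assumption 1** ($\alpha$-weakly revealing). For every $h$, $\sigma_S(\mathbb O_h)\ge\alpha$.

**Assumption 2** ($\gamma$-revealing). For every $h$ and $d\in\mathbb R^S$, $\|\mathbb O_hd\|_1\ge\gamma\|d\|_1$.

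Assumption 1 is the condition of Liu, Szepesvári and Jin (2022). It implies Assumption 2 with $\gamma=\alpha/\sqrt S$. Conversely, Assumption 2 implies Assumption 1 with $\alpha=\gamma/\sqrt O$. These factors matter here because $\gamma$ enters an exponent.

**Definition** (Minimax exponent). For $p,\gamma\in(0,1)$, let $\rho^\star(p,\gamma)$ be the infimum of all $\rho>1$ for which there are an algorithm and a constant $D$ such that, under $p$-lossy replays,
$$\mathbb E[\mathrm{Regret}(K)]\le D\,(SAOH)^D\,K^{1-1/\rho}$$
for all $K$, all $\gamma$-revealing POMGs and all opponents. The constant may depend on $p,\gamma,\rho$. The algorithm knows $p$, $\gamma$ and $K$.

Regret $\mathrm{poly}\cdot\sqrt K$ corresponds to $\rho=2$.

## 4 Statistical Hardness with Lossy Replays

In this section we state the lower bounds. All hard instances are zero-sum, and both players receive the same observation at every step. The emissions are known to the learner, and so is the opponent's policy, which never changes.

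### 4.1 Weakly revealing games

**Theorem 1.** *For every $J\ge1$ there is a family of POMGs with $H=2J+2$, $O(J^2)$ states and observations per player, and at most four actions per player, satisfying Assumption 1 with $\alpha=1/500$, for which the following holds. Let $q$ be the probability that frames $1,\dots,J$ are all delivered. For every algorithm and every $K$, some game in the family has*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{1400}\min\{K,\;2^J,\;1/q\}.$$

If the first frame is always lost, then $q=0$ and the regret is exponential. The only information in that frame that the learner lacks is one bit of the opponent's action.

Under $p$-lossy replays, $1/q\ge e^{pJ}$. Thus $e^{\Omega(pH)}$ episodes are needed to reach a small constant average regret.

### 4.2 Games with a fixed $\ell_1$ revealing constant

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $p,\gamma\in(0,1)$ and $\lambda=\ln(1-p)/\ln(1-\gamma^2)$,*
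$$\rho^\star(p,\gamma)\ge2+\max\Big\{\frac{\ln(1-p)}{\ln(1-\gamma)},\;\frac{c\,\lambda}{\ln(e+1/\lambda)}\Big\}.$$

The hard games have horizon $O(\log K)$. Their state, action and observation sets may be large, but they do not grow with $K$. The games behind the first term have four states, and the observation equals the state with probability at least $\gamma$.

In these instances the information lost with a frame is part of an action. Remark 10 gives a variant in which it is part of an observation.

## 5 Positive Results with Lossy Replays

In this section we show that the lower bounds are nearly tight.

**Algorithm description.** The algorithm predicts each observation from the preceding $\ell$ frames, and scores a prediction only when the frames it involves were delivered. For a model $\theta$ and a history $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, define
$$\mathbf M^\theta_h(o,a)=\mathbb T_h(a)\,\mathrm{diag}\big(\mathbb O_h(o\mid\cdot)\big),\qquad u_\theta(\tau_h)=\mathbf M^\theta_h(o_h,a_h)\cdots\mathbf M^\theta_1(o_1,a_1)\,\mu_1,$$
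where $\mathbb T_h(a)$ is the column-stochastic transition matrix. The exact prediction of $o_h$ is $f_\theta(\tau_{h-1})=\mathbb O_hu/\|u\|_1$ with $u=u_\theta(\tau_{h-1})$.

The *windowed prediction* $g_\theta(\tau_{h-1})$ equals $f_\theta(\tau_{h-1})$ when $h\le\ell+1$. Otherwise it is given by the same formula with
$$u=\mathbf M^\theta_{h-1}(o_{h-1},a_{h-1})\cdots\mathbf M^\theta_{h-\ell}(o_{h-\ell},a_{h-\ell})\,\mathbf 1 .$$
When $u=0$, the prediction is taken to be uniform.

Partition the parameter space into cubes of side $1/(2KHSO)$. Let $\Theta_0$ contain one $\gamma$-revealing model from each cube that has one. Let $I^t_h$ indicate that frames $\max\{1,h-\ell\},\dots,h$ of episode $t$ were delivered, and put $q_h=\mathbb P(I_h^t=1)\ge(1-p)^{\ell+1}$. Set
$$\varepsilon_\ell^2=12\sqrt S\,(1-\gamma^2)^{\ell/2}\,\mathbf 1\{\ell<H-1\},\qquad \Gamma=\ln\frac{2H|\Theta_0|}\delta,\qquad\beta_h=3q_h(K\varepsilon_\ell^2+6)+32\Gamma .$$

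**Algorithm 1** (Optimistic windowed least squares). For $k=1,\dots,K$:

1. Compute $\mathcal L^k_h(\theta)=\sum_{t<k}I^t_h\,\|g_\theta(\tau^t_{h-1})-\mathbf e_{o^t_h}\|_2^2$, where $\mathbf e_o$ is a standard basis vector.
2. Let $\mathcal B^k=\{\theta\in\Theta_0:\ \mathcal L_h^k(\theta)\le\min_{\theta'\in\Theta_0}\mathcal L^k_h(\theta')+\beta_h\text{ for all }h\}$.
3. Choose $(\theta^k,\pi_1^k)$ maximizing $\min_{\pi_2}V^{\pi_1\times\pi_2}(\theta)$ over $\theta\in\mathcal B^k$ and $\pi_1$, and play $\pi_1^k$. If $\mathcal B^k$ is empty, play any policy.

**Theoretical guarantees.** We bound the regret only. Like the algorithm for complete replays, Algorithm 1 is not computationally efficient.

**Theorem 3.** *Under Assumption 2 and $p$-lossy replays, for every $\ell\ge0$ and every opponent, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\mathrm{poly}\big(S,A,O,H,\gamma^{-1},\log(K/\delta)\big)\cdot\Big(\sqrt{K(1-p)^{-\ell-1}}+K\varepsilon_\ell\Big).$$

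Taking $\ell=H-1$ gives regret $\mathrm{poly}\cdot\sqrt{K(1-p)^{-H}}$. Hence the factor $e^{\Omega(pH)}$ from Theorem 1 has the right order in the exponent for $p\le1/2$.

Alternatively, take the least $\ell$ with $\big((1-p)\sqrt{1-\gamma^2}\big)^\ell\le1/K$. Up to factors depending on $p$ and polynomially on $S$, both terms are then at most $K^{1-1/(2+4\lambda)}$. Setting $\delta=1/K$ and combining with Theorem 2 gives our main conclusion.

**Corollary 4.** *For all $p,\gamma\in(0,1)$,*
$$2+\frac{c\,\lambda}{\ln(e+1/\lambda)}\le\rho^\star(p,\gamma)\le2+4\lambda .$$

For $p,\gamma\le1/2$ we have $\lambda=\Theta(p/\gamma^2)$, so the exponent stays bounded exactly when $p=O(\gamma^2)$. Our bounds determine $\rho^\star-2$ up to a constant factor whenever $\lambda$ or $\gamma$ is bounded below. We do not know whether the logarithm is necessary when both are small.

## Appendix A. Proofs of the Lower Bounds

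Every hard game consists of a chain of relays followed by a lock. Bits take values in $\{\pm1\}$.

We describe the states and actions separately for each step. To obtain common spaces, we let every state unused at a step emit a name of its own, and we read actions through fixed surjections. The emission matrix is then block diagonal with an added identity block, so the revealing conditions are preserved.

### A.1 Relays

A *relay* of length $n$ is an $n$-step fragment of a game that turns a hidden input bit $U_{\rm in}$ into a hidden output bit $U_{\rm out}$. At step $h$, both players see a signal $Y_h$ from a $\gamma$-revealing emission. The learner's action has no effect. The opponent's action consists of a *report* and a *coin*. Her policy is to report $Y_h$ and to draw the coin $Z_h$ uniformly and independently.

The *transcript* $T$ consists of all signals and coins. The *view* $R$ is the transcript with the coins of lost frames erased. Write $\mathbb P_0$ and $\mathbb E_0$ for the law under a uniform input. We require:

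> **(Balance)** Under $\mathbb P_0$, the output is uniform and independent of $T$.

Define $c(T)=\mathbb E_0[U_{\rm in}U_{\rm out}\mid T]$ and $c(R)=\mathbb E_0[U_{\rm in}U_{\rm out}\mid R]$. For $\kappa,\iota\in(0,1)$, a *$(\kappa,\iota)$-relay* is one that satisfies, under $p$-lossy replays,
$$\mathbb E_0|c(T)|\ge\kappa,\qquad\mathbb E_0\,c(R)^2\le\iota .$$

**The binary relay.** This relay has length one, and its state is the input bit. The signal equals the state with probability $(1+\gamma)/2$ and is its negative otherwise. If the state equals the report, it is flipped with probability $\gamma/(1+\gamma)$. The output is the resulting bit multiplied by the coin $Z\in\{\pm1\}$.

The emission satisfies $\|\mathbb Od\|_1=\max\{|d_1+d_2|,\gamma|d_1-d_2|\}\ge\gamma\|d\|_1$, and its singular values are $1$ and $\gamma$. Given the signal, the flip moves probability mass $\gamma/2$ from the likelier bit to the other, which makes the bit uniform. So balance holds, and
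$$c(T)=(1-\gamma)Z,\qquad c(R)=0\ \text{ if the frame is lost.}\tag{1}$$
This is a $\big(1-\gamma,\,(1-p)(1-\gamma)^2\big)$-relay.

**Chains.** Connect $J$ copies of a relay, feeding each output to the next copy. The first input has mean $1/2$. Let $U$ be the last output, flipped independently with probability $1/4$. For the chain, write $T=(T_1,\dots,T_J)$ and $R=(R_1,\dots,R_J)$, and put
$$m(T)=\mathbb E[U\mid T],\quad m(R)=\mathbb E[U\mid R],\quad\Delta=\mathbb E|m(T)|,\quad\mathcal I=\mathbb E\,m(R)^2 .$$
The final flip ensures $|m(T)|,|m(R)|\le1/2$.

**Lemma 5.** *We have $\Delta=\frac14(\mathbb E_0|c(T_1)|)^J$. For every fixed loss pattern, $\mathbb E\,m(R)^2\le\frac18\prod_j\mathbb E_0\,c(R_j)^2$.*

*Proof.* Fix the pattern, and let $b(R_j)=\mathbb E_0[U_{\rm in}\mid R_j]$. By balance,
$$\mathbb P(R_j,\,U_{\rm out}=u'\mid U_{\rm in}=u)=\mathbb P_0(R_j)\,\frac{1+b(R_j)u+c(R_j)uu'}2 .$$
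Thus input weights $(x+yu)/2$ become output weights $\mathbb P_0(R_j)\big(x+yb(R_j)+yc(R_j)u'\big)/2$. We start from $x=1$, $y=1/2$, and the final flip halves $y$. Hence
$$\mathbb P(R)\,m(R)=\tfrac14\prod_j\mathbb P_0(R_j)\,c(R_j).$$
For the pattern with no losses, summing absolute values gives $\Delta$.

The law of the first input is at least half the uniform law, so $\mathbb P(R)\ge\frac12\prod_j\mathbb P_0(R_j)$. Square the last display, divide by $\mathbb P(R)$, and sum over $R$ to get the second claim. ∎

### A.2 The hard instance

Fix a chain of total length $L$, and integers $B\ge2$ and $M\ge1$. For each *key* $\phi\in[B]^M$, we define a game $G_\phi$ with $H=L+M+2$.

- **States.** The first $L$ steps run the chain. The state then becomes $(U,W)$, where $W$ is an independent uniform bit. It remains a pair of bits through step $L+M+1$.
- **Observations.** At each of the steps $L+1,\dots,L+M+1$, the state is shown to both players with probability $\gamma$. Otherwise both see $\bot$.
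- **Transitions.** At step $L+j$, for $j\in[M]$, the learner picks an action in $[B]$ and the opponent picks *go* or *hold*. If the opponent picks *go* and the learner's action differs from $\phi_j$, the two bits are swapped with probability $1/2$. Otherwise the state is unchanged.
- **Reward.** At step $L+M+1$, the opponent guesses the second bit of the state. The last state records whether she was right and is shown to both players. The learner earns $1$ if the guess was wrong. All her other rewards are zero.

Every $G_\phi$ is $\gamma$-revealing.

**Opponent's policy.** She follows the relay policy during the chain. She then picks *go* as long as the state has not been shown, and *hold* from the step at which it is first shown. If she has seen the state, she guesses correctly. Otherwise she guesses $\operatorname{sign}m(T)$, with ties resolved to $+1$. This policy does not depend on $\phi$.

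**Proposition 6.** *Let $\nu=(1-\gamma)^{M+1}$. For every algorithm and every $K$, there is a key $\phi$ such that, in $G_\phi$,*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\nu\Delta}{16}\min\Big\{K,\ \frac1{16\,\mathcal I},\ B^M\Big\}.$$

*Proof.* Draw the learner's randomness in advance, so that she uses a deterministic policy in each episode. Against this opponent, only her lock actions before the state is first shown matter. Her policy therefore amounts to a map $a$ from the chain signals $Y=Y_{1:L}$ to $[B]^M$.

*Values.* Suppose the learner plays $\phi$. Then no swap occurs, whatever the opponent does. With probability $\nu$ the state is never shown, and the guess is then independent of $W$. So the maximin value is at least $\nu/2$.

Against our opponent, the learner earns nothing if the state is shown. Suppose it is not shown. If $a(Y)=\phi$, the final second bit is $W$. If $a(Y)\ne\phi$, it is $U$ or $W$ with equal probability, so the guess is wrong with probability $\frac12-\frac14|m(T)|$ given $T$. The maximin value is therefore exactly $\nu/2$, and the regret of $a$ is
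$$\frac\nu4\,\mathbb E\big[\,|m(T)|\,\mathbf 1\{a(Y)\ne\phi\}\big]\ge0.\tag{2}$$

*Information in one episode.* Give the learner $R$, the loss pattern, and all observations and opponent actions after step $L$. This includes everything she would otherwise see. Let $Q_{\phi,a}$ be the law of this feedback. Let $Q$ be its law in a reference game where every lock action counts as wrong. Then $Q$ does not depend on $a$.

Let $j$ be the first index such that the state is shown at step $L+j$, with $j=\infty$ if it is never shown before the guess. The pair $(R,j)$ has the same law in all games, and $j$ is independent of the chain. Condition on $(R,j)$ and write $m=m(R)$.

If $j<\infty$, the remaining feedback is determined by the state shown and by independent randomness. That state has one of the two laws
$$P_1(u,w)=\frac{1+mu}4,\qquad P_2(u,w)=\frac{1+m(u+w)/2}4 .$$
It has law $P_1$ if no wrong action preceded step $L+j$, and law $P_2$ otherwise. So either the two games agree, or the reference game gives $P_2$ and $G_\phi$ gives $P_1$. Since $P_1\ge1/8$,
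$$\mathrm{KL}(P_2\|P_1)\le\sum_{u,w}\frac{(P_2-P_1)^2}{P_1}\le 2\cdot\frac{m^2}{16}\cdot 8=m^2 .$$

If $j=\infty$, the remaining feedback is equivalent to the guess and the final second bit. Their law agrees with the reference law unless $a(Y)=\phi$. In that case the guess still has the same law. Given the guess, the second bit has mean $0$ in $G_\phi$ and mean in $[-\frac14,\frac14]$ in the reference game. The conditional divergence is then at most $1/16$.

Combining the two cases,
$$\mathrm{KL}(Q\|Q_{\phi,a})\le\mathcal I+\tfrac1{16}\mathbb P(a(Y)=\phi).\tag{3}$$

*Many episodes.* Let $K_0=\min\{1/(16\mathcal I),B^M\}$ and $K'=\min\{K,\lfloor K_0\rfloor+1\}$. The maps $a_1,\dots,a_{K'}$ used by the learner are determined by her randomness and the feedback from $K'-1$ episodes. Apply the chain rule and (3) to these data. The divergence of their reference law from their law in $G_\phi$, averaged over $\phi$, is at most $K_0(\mathcal I+B^{-M}/16)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

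Define
$$F_\phi=\frac1{K'\Delta}\sum_{t\le K'}\mathbb E_T\big[\,|m(T)|\,\mathbf 1\{a_t(Y)=\phi\}\big],$$
where $\mathbb E_T$ averages over a fresh transcript. These variables are nonnegative and sum to $1$ over $\phi$. Hence some key satisfies $\mathbb E_{G_\phi}F_\phi\le B^{-M}+1/4\le3/4$. By (2), the first $K'$ episodes contribute expected regret at least $\nu\Delta K'/16$. Later episodes contribute a nonnegative amount, and $K'\ge\min\{K,K_0\}$. ∎

### A.3 Proof of Theorem 1

Use $J$ binary relays, with $\gamma=1/(J+1)$, $M=J$ and $B=2$. Then $\nu\ge1/4$. Lemma 5 and (1) give $\Delta=(1-\gamma)^J/4\ge1/(4e)$ and $\mathcal I\le q/8$. Proposition 6 now gives the stated regret, because $512e<1400$.

It remains to raise the revealing parameter to a constant. So far the state set $\mathcal X$ has four elements and there are five signals. Each emission matrix $\mathbb O_h$ has $\sigma_4(\mathbb O_h)\ge\gamma$.

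Let $\Omega=\mathbb Z_{J+1}^2$, so that $|\Omega|=\gamma^{-2}$. The Margulis graph on $\Omega$ is generated by four permutations $g_1,\dots,g_4$ and their inverses. Its second largest adjacency eigenvalue is at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). Hence every $v\in\mathbb R^\Omega$ with zero sum satisfies
$$\sum_{i=1}^4\|v\circ g_i^{-1}-v\|_2^2\ge(8-5\sqrt2)\|v\|_2^2\ge0.9\,\|v\|_2^2.\tag{4}$$

Extend the state $x\in\mathcal X$ by a coordinate $\omega\in\Omega$, drawn afresh and uniformly at every step. Extend the signal by an extra symbol, which is blank with probability $1/2$. Otherwise the symbol consists of a uniformly random label from $\{0\}\cup(\mathcal X\times[4])$ and a point of $\Omega$. The point is $g_i(\omega)$ if the label is $(x,i)$ for the current state $x$, and is $\omega$ otherwise.

Since $\omega$ is uniform, the extra symbols are independent of the original game. The value calculation is unchanged, and the learner could generate the symbols herself. So the regret bound persists.

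Let $\mathbb O'_h$ be the new emission matrix and take $d\in\mathbb R^{\mathcal X\times\Omega}$. Put $\bar d(x)=\sum_\omega d(x,\omega)$ and $d^\circ(x,\omega)=d(x,\omega)-\bar d(x)/|\Omega|$. Then
$$\|d\|_2^2=\gamma^2\|\bar d\|_2^2+\|d^\circ\|_2^2 .$$
The rows with a blank symbol contribute $\frac14\|\mathbb O_h\bar d\|_2^2\ge\frac14\gamma^2\|\bar d\|_2^2$ to $\|\mathbb O_h'd\|_2^2$.

For each of the 17 labels $l$, summing the entries of $\mathbb O'_hd$ over the five signals gives $v_l/34\in\mathbb R^\Omega$, where
$$v_0=\sum_xd(x,\cdot),\qquad v_{(x,i)}=v_0+d^\circ(x,g_i^{-1}\cdot)-d^\circ(x,\cdot).$$
By Cauchy–Schwarz, the labelled rows contribute at least $\sum_l\|v_l\|_2^2/(5\cdot34^2)$. By (4),
$$0.9\,\|d^\circ\|_2^2\le\sum_{x,i}\|v_{(x,i)}-v_0\|_2^2\le32\sum_l\|v_l\|_2^2 .$$
Since $0.9/(32\cdot5\cdot34^2)>500^{-2}$, we obtain $\|\mathbb O'_hd\|_2\ge\|d\|_2/500$. ∎

### A.4 Proof of Theorem 2

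The proof has three steps. We first reduce the theorem to the design of relays, then construct two long relays, and finally choose their parameters.

#### Step 1

**Lemma 7.** *If a $(\kappa,\iota)$-relay exists, then $\rho^\star(p,\gamma)\ge\ln(1/\iota)/\ln(1/\kappa)$.*

*Proof.* Fix $B$ and chain $J$ copies of the relay. Take $K=\lceil\iota^{-J}\rceil$ and $M=\lceil J\ln(1/\iota)/\ln B\rceil$. Lemma 5 gives $\Delta\ge\kappa^J/4$ and $\mathcal I\le\iota^J/8$. By Proposition 6, every algorithm has expected regret at least $(1-\gamma)^{M+1}\kappa^JK/256$ on some $G_\phi$.

Here $S,A,O$ do not depend on $J$, and $H=O(J)$. Any achievable exponent $\rho$ therefore satisfies
$$\iota^{-J/\rho}\le\mathrm{poly}(J)\,\kappa^{-J}(1-\gamma)^{-M}.$$
Take logarithms, divide by $J$, and let $J\to\infty$. Then let $B\to\infty$. ∎

The binary relay now gives the first bound of Theorem 2:
$$\rho^\star-2\ge\frac{\ln(1-p)}{\ln(1-\gamma)}\ge\frac{\gamma\lambda}2.\tag{5}$$
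The last inequality follows from
$$-\ln(1-\gamma)=\sum_{j\ge1}\Big(\frac{\gamma^{2j-1}}{2j-1}+\frac{\gamma^{2j}}{2j}\Big)\le\frac2\gamma\sum_{j\ge1}\frac{\gamma^{2j}}j=-\frac2\gamma\ln(1-\gamma^2).$$

#### Step 2

Let $N$ be a positive multiple of $16$ with $N\le1/(9\gamma^2)$, and let $1\le n\le N/16$. We define two relays of length $n$ with states in $\mathbb Z_N=\{0,\dots,N-1\}$.

- **Input.** The state $X_1$ is uniform on $[0,N/2)$ if $U_{\rm in}=1$, and uniform on $[N/2,N)$ otherwise.
- **Signal.** $Y_h$ is a uniformly random subset of size $N/2$ containing $X_h$.
- **Transition.** Let $r$ be the number of elements of the reported set that are smaller than $X_h$. Let $X_h'$ be uniform on $\{2r,2r+1\}$, and set $X_{h+1}=X'_h+Z_h \bmod N$. If the reported set omits $X_h$, use $X_h'=X_h$ instead.
- **Output.** $U_{\rm out}$ has mean $\psi(X_{n+1})$. Here $\psi=1$ on $[N/8,3N/8)$, $\psi=-1$ on $[5N/8,7N/8)$, and $\psi=0$ elsewhere.

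In the *rotation relay*, the coin ranges over $\mathbb Z_N$. In the *half-turn relay*, it ranges over $\{0,N/2\}$.

If $X_h$ is uniform, then given $Y_h$ it is uniform on $Y_h$. Hence $X_h'$ is uniform and independent of $Y_h$. By induction, under $\mathbb P_0$ all signals, all coins and $X_{n+1}$ are mutually independent, and $X_{n+1}$ is uniform. Balance follows.

Let $\xi_h=X_h'-X_h$, viewed as an integer, and put $\Xi=\sum_{h\le n}\xi_h$.

**Lemma 8.** *The emission is $\gamma$-revealing, and*
$$\mathbb P_0(|\Xi|>N/16)\le\eta:=2\exp\big(-N/(1024n)\big).$$

*Proof.* For $d\in\mathbb R^N$ we have $\|\mathbb Od\|_1=\mathbb E\,|2\sum_{x\in Y}d_x|$, where $Y$ is a uniform subset of size $N/2$. Generate $Y$ by drawing a uniform perfect matching and choosing one point from each pair. With $s=\sum_xd_x$,
$$2\sum_{x\in Y}d_x=s+\sum_{\text{pairs }\{x,y\}}\pm(d_x-d_y),$$
where the signs are independent and uniform.

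Giving $s$ a random sign as well does not change the law of the absolute value. Khintchine's inequality, $\mathbb E|\sum\pm b_i|\ge\|b\|_2/\sqrt3$, and Cauchy–Schwarz then give
$$\|\mathbb Od\|_1\ge\frac{|s|+\mathbb E\sum_{\text{pairs}}|d_x-d_y|}{\sqrt{3(N/2+1)}} .$$
Moreover,
$$\mathbb E\sum_{\text{pairs}}|d_x-d_y|\ge\frac1{2N}\sum_{x,y}|d_x-d_y|\ge\frac12\sum_x\Big|d_x-\frac sN\Big|\ge\frac{\|d\|_1-|s|}2 .$$
So $\|\mathbb Od\|_1\ge\|d\|_1/\sqrt{6N+12}\ge\|d\|_1/(3\sqrt N)\ge\gamma\|d\|_1$.

For the tail bound, condition on the past and on $X_h=x$. Then $r$ counts the points below $x$ among $N/2-1$ points drawn without replacement from the other $N-1$. Hence
$$\mathbb E\xi_h=\frac12-\frac x{N-1}\in\Big[-\frac12,\frac12\Big].$$
For a sum $r$ of $k$ draws without replacement from values in $[0,1]$, Hoeffding (1963, Theorem 4 and Hoeffding's lemma) gives $\mathbb Ee^{z(r-\mathbb Er)}\le e^{z^2k/8}$. Including the independent rounding of $X_h'$, we get $\mathbb Ee^{z(\xi_h-\mathbb E\xi_h)}\le e^{z^2N/4}$.

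The conditional means sum to at most $n/2\le N/32$ in absolute value. The Chernoff bound for martingales gives $\mathbb P_0(|\Xi|>N/16)\le2\exp\big(-(N/32)^2/(nN)\big)=\eta$. ∎

**Lemma 9.** *Suppose $\eta\le1/8$.*

*(a) The rotation relay is a $\big(\tfrac1{32},\,(1-p)^n\big)$-relay.*

*(b) The half-turn relay is a $\big(\tfrac12-2\eta,\ \tfrac14(1-p)^n+\eta\big)$-relay.*

*Proof.* Write $\psi$ for $\psi(X_{n+1})$. We have $X_{n+1}=X_1+\Xi+\sum_hZ_h$ modulo $N$, and $\mathbb E_0[\,|\psi|\mid T]=1/2$. If $X_{n+1}$ is within cyclic distance $N/8$ of $X_1$, then $U_{\rm in}\psi=|\psi|$.

(a) Let $E$ be the event that $\sum_hZ_h$ is within cyclic distance $N/16$ of $0$. It has probability at least $1/8$ and is determined by $T$. It is independent of $\Xi$, because $Z_n$ is uniform and independent of $\Xi$ and the earlier coins. Therefore
$$\mathbb E_0|c(T)|\ge\mathbb E_0[U_{\rm in}\psi\,\mathbf 1_E]\ge\mathbb P_0(E)\big(\tfrac12-2\eta\big)\ge\tfrac1{32}.$$

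Now suppose frame $h$ is lost. Then $X_{h+1}$ is uniform and independent of $(U_{\rm in},Y_{1:h},Z_{1:h-1})$. Each later step keeps the state uniform and independent of the input, the signals so far, and the coins other than $Z_h$. Hence $c(R)=0$, which gives $\mathbb E_0c(R)^2\le(1-p)^n$.

(b) Let $\chi=\prod_h(-1)^{2Z_h/N}$. Since $\psi(x+N/2)=-\psi(x)$, we can write
$$U_{\rm in}\psi=\chi\big(|\psi|-2\cdot\mathbf 1_F\big)$$
for an event $F\subseteq\{|\Xi|>N/16\}$. Thus $c(T)=\chi\big(\frac12-2\,\mathbb P_0(F\mid T)\big)$, and $\mathbb E_0|c(T)|\ge\frac12-2\eta$.

Also $|c(T)|\le\mathbb E_0[\,|\psi|\mid T]=\frac12$, and hence $|c(R)|\le\frac12$. If some frame is lost, then $\mathbb E_0[\chi\mid R]=0$. In that case $|c(R)|\le2\,\mathbb P_0(F\mid R)$, so $c(R)^2\le\mathbb P_0(F\mid R)$. Averaging over loss patterns proves the claim. ∎

#### Step 3

Set $t=3$ if $\lambda\ge10^6$, and $t=10^6\ln(e+1/\lambda)$ otherwise. It suffices to show $\rho^\star-2=\Omega(\lambda/t)$. If $\gamma^2t>10^{-5}$, this follows from (5).

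Assume now that $\gamma^2t\le10^{-5}$. Let $N$ be the largest multiple of $16$ not exceeding $1/(9\gamma^2)$, so that $N\ge1/(10\gamma^2)$. Let $n=\lfloor N/(1024t)\rfloor$. Then $n\ge N/(2048t)\ge1$ and $\eta\le2e^{-t}\le1/8$.

Put $y=-n\ln(1-p)$. Since $\gamma^2\le-\ln(1-\gamma^2)\le2\gamma^2$,
$$\frac\lambda{20480\,t}\le y\le\frac\lambda t .$$

If $\lambda\ge10^6$, Lemmas 7 and 9(a) give
$$\rho^\star\ge\frac y{\ln32}\ge4\cdot10^{-6}\lambda\ge2+2\cdot10^{-6}\lambda .$$

If $\lambda<10^6$, then $y\le1$. We also have $te^{-t}\le e^{-t/2}\le e^{-250000}\lambda$, which implies $\eta\le y/54$. The parameters in Lemma 9(b) satisfy
$$\ln(1/\iota)=\ln4+y-\ln(1+4\eta e^y)\ge\ln4+y-11\eta,\qquad\ln(1/\kappa)\le\ln2+8\eta\le1 .$$
Lemma 7 gives $\rho^\star-2\ge y-27\eta\ge y/2\ge\lambda/(40960\,t)$. ∎

**Remark 10.** The coin $Z_h$ can instead be drawn by the environment as an extra coordinate of $s_h$ and shown only to the opponent. The joint emission is then block diagonal with the same blocks, and $(T,R,U)$ has the same law. So both lower bounds also hold against a deterministic opponent when all actions are replayed and only her private observations are lost.

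## Appendix B. Proof of Theorem 3

The proof has four steps. We bound the error of windowed predictions, show that surviving models fit the past policies, transfer this fit to the current policy, and apply optimism.

Write $\pi(\tau_h)=\prod_{j\le h}\pi(a_j\mid\tau_{j-1},o_j)$. This factor does not depend on the model, and $\mathbb P^\pi_\theta(\tau_h)=\pi(\tau_h)\|u_\theta(\tau_h)\|_1$. A star in place of $\theta$ refers to $\theta^\star$. Put
$$\mathrm d(\theta,\pi)=\|\mathbb P^\pi_\theta-\mathbb P^\pi_\star\|_1 .$$

### Step 1

**Lemma 11.** *For every $\gamma$-revealing $\theta$, every $\pi$ and every $h$,*
$$\mathbb E^\pi_\theta\|f_\theta(\tau_{h-1})-g_\theta(\tau_{h-1})\|_1^2\le\varepsilon_\ell^2 .$$

*Proof.* We may assume $h>\ell+1$. For $d\in\mathbb R^S$ with positive and negative parts $d_\pm$, define $\Phi(d)=\sqrt{\|d_+\|_1\|d_-\|_1}$. Applying a stochastic matrix cannot increase $\Phi$.

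Suppose both parts are nonzero, and let $P_\pm=\mathbb O_jd_\pm/\|d_\pm\|_1$. Assumption 2 gives $\mathrm{TV}(P_+,P_-)\ge\gamma$. Using $\sum_o\sqrt{P_+(o)P_-(o)}\le\sqrt{1-\mathrm{TV}(P_+,P_-)^2}$, we obtain
$$\sum_o\Phi\big(\mathrm{diag}(\mathbb O_j(o\mid\cdot))\,d\big)=\Phi(d)\sum_o\sqrt{P_+(o)P_-(o)}\le\sqrt{1-\gamma^2}\,\Phi(d).$$
The inequality is trivial if one part vanishes.

Condition on $\tau_{h-\ell-1}$, and let $b$ be the conditional law of $s_{h-\ell}$. Let $w$ range over the next $\ell$ frames. Write $\pi(w)$ for the product of their action probabilities and $\mathbf M_w$ for the product of their matrices. Iterating the last display gives
$$\sum_w\pi(w)\,\Phi(\mathbf M_wd)\le(1-\gamma^2)^{\ell/2}\,\Phi(d).\tag{6}$$

Fix $w$ with $u=\mathbf M_wb\ne0$, and put $u'=\mathbf M_w\mathbf 1\ge u$. Let $z_0=\|u\|_1/\|u'\|_1\le1$. The positive and negative parts of $u-z_0u'$ have a common mass $y\le\|u\|_1$. For $z\in[z_0-y/\|u'\|_1,\,z_0]\subseteq[0,1]$, the positive part of $u-zu'$ has mass at least $y$. Its negative part has mass at least $y-(z_0-z)\|u'\|_1$. Therefore
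$$\int_0^1\Phi(u-zu')\,\frac{dz}z\ge\frac1{z_0}\cdot\frac{2y^2}{3\|u'\|_1}=\frac{\|u\|_1}6\left\|\frac u{\|u\|_1}-\frac{u'}{\|u'\|_1}\right\|_1^2 .$$

The conditional probability of $w$ is $\pi(w)\|u\|_1$, and $\mathbb O_h$ does not increase $\ell_1$ norms. Multiply by $\pi(w)$, sum over $w$, and apply (6) with $d=b-z\mathbf 1$. Since $\Phi(b-z\mathbf 1)\le\sqrt{zS}$, the conditional expectation is at most
$$6(1-\gamma^2)^{\ell/2}\int_0^1\sqrt{zS}\,\frac{dz}z=\varepsilon_\ell^2 .\qquad∎$$

### Step 2

Let $\theta^\circ\in\Theta_0$ lie in the same cube as $\theta^\star$. A trajectory is generated by $2H$ draws from the model, and each conditional law differs between the two models by at most $1/(2KH)$ in $\ell_1$. So $\mathrm d(\theta^\circ,\pi)\le1/K$ for all $\pi$. The grid also gives $\ln|\Theta_0|=O\big(H(S^2A+SO)\log(2KHSO)\big)$.

We use two standard facts. Any prediction rule $f$ defines a trajectory law $\mathbb P^\pi_f$ by drawing $o_h\sim f(\tau_{h-1})$. For two rules $f,g$ and every step $h$,
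$$\tfrac12\,\mathbb E^\pi_f\|f(\tau_{h-1})-g(\tau_{h-1})\|_1\le\|\mathbb P^\pi_f-\mathbb P^\pi_g\|_1\le\sum_{j}\mathbb E^\pi_f\|f(\tau_{j-1})-g(\tau_{j-1})\|_1.\tag{7}$$
The left inequality is the triangle inequality applied to the laws of $\tau_{h-1}$ and $(\tau_{h-1},o_h)$. The right one follows by replacing $f$ with $g$ one step at a time.

**Lemma 12.** *With probability at least $1-\delta$, for all $k\le K$ we have $\theta^\circ\in\mathcal B^k$, and every $\theta\in\mathcal B^k$ satisfies*
$$\sum_{t<k}\mathrm d(\theta,\pi^t)\le\zeta:=HK\varepsilon_\ell+H\sqrt{OK\big(12K\varepsilon_\ell^2+72+128\,\Gamma(1-p)^{-\ell-1}\big)} .$$

*Proof.* Fix $h$ and omit the argument $\tau_{h-1}$. Define
$$x_t(\theta)=\mathbb E_\star^{\pi^t}\|g_\theta-f_\star\|_2^2,\qquad X_t(\theta)=I^t_h\big(\|g_\theta-\mathbf e_{o_h^t}\|_2^2-\|f_\star-\mathbf e_{o^t_h}\|_2^2\big).$$
Condition on the earlier episodes and on $\pi^t$. The loss pattern is independent of the trajectory, so $\mathbb EX_t=q_hx_t$. Also $|X_t|\le2$. Writing $X_t=I_h^t\langle g_\theta-f_\star,\ g_\theta+f_\star-2\mathbf e_{o_h^t}\rangle$ shows that $\mathbb EX_t^2\le8q_hx_t$.

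From $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{X_t/16}\le e^{3q_hx_t/32}$ and $\mathbb Ee^{-X_t/16}\le e^{-q_hx_t/32}$. Apply Ville's inequality and a union bound. With probability at least $1-\delta$, for all $h$, $k$ and $\theta\in\Theta_0$,
$$\tfrac12q_h\sum_{t<k}x_t(\theta)-16\Gamma\le\sum_{t<k}X_t(\theta)\le\tfrac32q_h\sum_{t<k}x_t(\theta)+16\Gamma.\tag{8}$$

By Lemma 11, (7) and $\mathrm d(\theta^\circ,\pi^t)\le1/K$,
$$x_t(\theta^\circ)\le2\,\mathbb E^{\pi^t}_\star\|g_{\theta^\circ}-f_{\theta^\circ}\|_1^2+2\,\mathbb E^{\pi^t}_\star\|f_{\theta^\circ}-f_\star\|_1^2\le2\Big(\varepsilon_\ell^2+\frac2K\Big)+\frac8K .$$
So $\sum_{t<k}X_t(\theta^\circ)\le\beta_h-16\Gamma$, while $\sum_{t<k}X_t(\theta)\ge-16\Gamma$ for every $\theta$. These sums differ from $\mathcal L_h^k$ by a term that does not depend on $\theta$. Hence $\theta^\circ\in\mathcal B^k$.

For $\theta\in\mathcal B^k$ we have $\sum_{t<k}X_t(\theta)\le2\beta_h-16\Gamma$. By (8), $\sum_{t<k}x_t(\theta)\le4\beta_h/q_h$.

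Finally, compare both $\mathbb P^\pi_\theta$ and $\mathbb P^\pi_\star$ with $\mathbb P^\pi_{g_\theta}$. Lemma 11 and (7) give
$$\mathrm d(\theta,\pi)\le H\varepsilon_\ell+\sum_h\mathbb E^\pi_\star\|g_\theta(\tau_{h-1})-f_\star(\tau_{h-1})\|_1 .$$
Sum over $\pi=\pi^1,\dots,\pi^{k-1}$ and apply Cauchy–Schwarz. ∎

### Step 3

**Lemma 13.** *Let $N_1,\dots,N_K$ be seminorms on $\mathbb R^S$ with $N_t\le\|\cdot\|_\infty$. Suppose vectors $r_1,\dots,r_K$ satisfy $\|r_k\|_\infty+\sum_{t<k}N_t(r_k)\le b$ for all $k$. Then $\sum_kN_k(r_k)\le10\,Sb\ln(K+1)$.*

*Proof.* Define the norm $\|r\|_{(k)}=\|r\|_\infty+\sum_{t<k}N_t(r)$. Let $w_k\le1$ be the maximum of $N_k$ on its unit ball, attained at $r^*$. Let $P$ be the probability measure with density $e^{-\|r\|_{(k)}}/\mathcal Z_k$.

The set $F=\{N_k<w_k/2\}$ is disjoint from $F+r^*$, and $P(F+r^*)\ge P(F)/e$. So $P(F^c)\ge1/(1+e)$, and
$$\frac{\mathcal Z_{k+1}}{\mathcal Z_k}=\mathbb E_P\,e^{-N_k(r)}\le1-\frac{1-e^{-w_k/2}}{1+e}\le e^{-w_k/10}.$$
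Since $\|\cdot\|_{(K+1)}\le(K+1)\|\cdot\|_{(1)}$, we have $\mathcal Z_{K+1}\ge(K+1)^{-S}\mathcal Z_1$. Thus $\sum_kw_k\le10S\ln(K+1)$. The claim follows from $N_k(r_k)\le w_kb$. ∎

**Lemma 14.** *Let $C=\sqrt{SO}/\gamma$. Suppose $\gamma$-revealing models $\theta^1,\dots,\theta^K$ satisfy $\sum_{t<k}\mathrm d(\theta^k,\pi^t)\le\zeta$ for all $k$. Then*
$$\sum_{k\le K}\mathrm d(\theta^k,\pi^k)=O\big(HS^2AO\,C\,(1+\zeta)\ln(K+1)\big).$$

*Proof.* The state at step $H+1$ is irrelevant, so we collapse it to a single point. Then $\mathbf M_H^\theta(o,a)$ is a row vector and $u_\theta(\tau_H)$ is a scalar.

For $h\le H$, let $\mathbf G_h=(\mathbb O^\theta_h)^\dagger\mathbb O^\star_h$, where $\dagger$ denotes the pseudoinverse, and let $\mathbf G_{H+1}=1$. Since $\sigma_S(\mathbb O_h^\theta)\ge\gamma/\sqrt O$, we have $\|(\mathbb O^\theta_h)^\dagger\|_{1\to1}\le C$. Define
$$v_h(\tau_{h-1})=\mathbf G_hu_\star(\tau_{h-1})-u_\theta(\tau_{h-1}),\qquad E_h(\theta,\pi)=\sum_{\tau_{h-1}}\pi(\tau_{h-1})\,\|v_h(\tau_{h-1})\|_1 .$$
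Then $E_{H+1}=\mathrm d(\theta,\pi)$. For $h\le H$, the identity $v_h=(\mathbb O^\theta_h)^\dagger(\mathbb O^\star_hu_\star-\mathbb O^\theta_hu_\theta)$ gives $E_h\le C\,\mathrm d(\theta,\pi)$.

Let $\mathbf R_h(o,a)=\mathbf G_{h+1}\mathbf M^\star_h(o,a)-\mathbf M^\theta_h(o,a)\mathbf G_h$. Its entries are at most $2C$ in absolute value, and
$$v_{h+1}(\tau_h)=\mathbf R_h(o_h,a_h)\,u_\star(\tau_{h-1})+\mathbf M^\theta_h(o_h,a_h)\,v_h(\tau_{h-1}).$$
Put $\mathrm{Res}_h(\theta,\pi)=\sum_{\tau_h}\pi(\tau_h)\|\mathbf R_h(o_h,a_h)u_\star(\tau_{h-1})\|_1$. Every vector $v$ satisfies $\sum_{o,a}\pi(a\mid\tau_{h-1},o)\|\mathbf M^\theta_h(o,a)v\|_1\le\|v\|_1$. Hence $|E_{h+1}-\mathrm{Res}_h|\le E_h$, which yields
$$\mathrm d(\theta,\pi)\le E_1+\sum_h\mathrm{Res}_h(\theta,\pi),\qquad\mathrm{Res}_h(\theta,\pi)\le2C\,\mathrm d(\theta,\pi).\tag{9}$$

Fix $h$, $o$, $a$ and a row index. Let $r_k$ be that row of $\mathbf R_h(o,a)$ for the model $\theta^k$, and define
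$$N_t(r)=\sum_{\tau_{h-1}}\pi^t(\tau_{h-1},o,a)\,|\langle r,u_\star(\tau_{h-1})\rangle|\le\|r\|_\infty .$$
Summing $N_t(r_k)$ over $o$, $a$ and the row index gives $\mathrm{Res}_h(\theta^k,\pi^t)$. By (9), Lemma 13 applies with $b=2C(1+\zeta)$. There are at most $HOAS$ choices of the fixed indices, so
$$\sum_{k,h}\mathrm{Res}_h(\theta^k,\pi^k)\le20\,HS^2AO\,C(1+\zeta)\ln(K+1).$$

The term $E_1$ does not depend on the policy. Hence $kE_1(\theta^k)\le C\sum_{t\le k}\mathrm d(\theta^k,\pi^t)\le C(\zeta+2)$, and $\sum_kE_1(\theta^k)\le C(\zeta+2)(1+\ln K)$. Substituting both bounds into (9) proves the lemma. ∎

### Step 4

Work on the event of Lemma 12. Total rewards lie in $[0,H]$, and $\theta^\circ\in\mathcal B^k$. The choice of $(\theta^k,\pi_1^k)$ therefore gives
$$
\begin{aligned}
\max_{\pi_1}\min_{\pi_2}V^{\pi_1\times\pi_2}(\theta^\star)&\le\frac HK+\max_{\pi_1}\min_{\pi_2}V^{\pi_1\times\pi_2}(\theta^\circ)\\
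&\le\frac HK+V^{\pi^k}(\theta^k)\\
&\le\frac HK+V^{\pi^k}(\theta^\star)+H\,\mathrm d(\theta^k,\pi^k).
\end{aligned}
$$
Thus $\mathrm{Regret}(K)\le H+H\sum_k\mathrm d(\theta^k,\pi^k)$. Applying Lemma 14 with the value of $\zeta$ from Lemma 12 proves Theorem 3. ∎
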